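# A short proof of the correspondence between enlargements and convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burachik and Svaiter showed that, for a maximal monotone operator on a real Banach space, the closed enlargements in Svaiter's family are in bijection with the lower semicontinuous convex functions that majorize the duality product and agree with it on the graph. We give a self-contained proof in one step: after Svaiter's change of variables, the two families are the same family of closed convex sets. The bijection needs no assumption on the operator. For maximal monotone operators we also derive, from one classical inequality, the characterization of the operator, the extremal functions and the invariance under conjugation. Their theorem on separable functions is proved by one application of Ekeland's principle, without nets or the bidual.

**keywords:** maximal monotone operators, enlargements, transportation formula, Fitzpatrick function.

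**Mathematics Subject Classification (2020):** 47H05, 49J52.

## 1 Introduction and Background

Approximate subgradients can be read off a single convex function. If $f$ is proper, convex and lower semicontinuous (l.s.c.) on a real Banach space $X$, then its $\varepsilon$-subdifferential [2] satisfies

$$v\in\partial_\varepsilon f(x)\iff f(x)+f^*(v)\le\langle x,v\rangle+\varepsilon .$$

An enlargement for arbitrary maximal monotone operators $T$ was proposed in [4], and Svaiter [13] placed both constructions in a family $\mathbb E(T)$ defined by three axioms. The main theorem of Burachik and Svaiter [5, Theorem 3.6] extends the equivalence above to the subfamily $\mathbb E_c(T)$ of closed enlargements. It puts $\mathbb E_c(T)$ in bijection with a family $\mathcal H(T)$ of convex functions, which goes back to Fitzpatrick [7]. See [3] for a survey.

Our purpose is to simplify the proof. The argument in [5] attaches an auxiliary lower envelope to each enlargement, proves a uniqueness property for it, transfers to it a convexity lemma from [13], and treats injectivity and surjectivity separately. Boţ and Csetnek [1] follow the same five statements in the setting of positive sets. We instead start from a bijection between *all* multifunctions and *all* subsets of the epigraph of the duality product, and restrict it. The auxiliary function and the intermediate propositions disappear, and one identity is left to check. The change of variables and this identity are Svaiter's [13, Lemma 3.2]. Our proof of the bijection is therefore a reduction of the known argument, and does not rest on a new idea.

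We also prove the other two theorems established in [5], together with the description of the extremal elements of $\mathcal H(T)$. Here $T$ must be maximal monotone. For the extremal elements and the invariance under conjugation, a tangent inequality replaces the structure theory of [13]. That argument is in substance known from Fitzpatrick [7] and Simons [12].

For the theorem on separable functions, which has the longest proof in [5], the route is different. The original proof repeats its argument on $X^*\times X^{**}$ and invokes Rockafellar's description of $\partial f^*$ by bounded nets [11]. Ours is a few lines based on Ekeland's principle and the subdifferential sum rule. These are the only external results we need beyond elementary facts.

Section 2 contains the definitions and Section 3 proves the bijection. Section 4 describes $\mathcal H(T)$, and Section 5 treats its separable elements. Results of [5] are numbered as in the version of June 2000.

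## 2 Notation and Basic Definitions

Throughout, $X$ is a real Banach space and $Z:=X\times X^*$ has the norm topology. For $z=(x,v)$ and $w=(y,u)$ in $Z$, put

$$\pi(z):=\langle x,v\rangle,\qquad [z,w]:=\langle x,u\rangle+\langle y,v\rangle .$$

The function $\pi$ is continuous, $[z,z]=2\pi(z)$, and

$$\pi(z-w)=\pi(z)-[z,w]+\pi(w). \tag{1}$$

Let $T:X\rightrightarrows X^*$ have graph $G(T)\subseteq Z$, and let $E:\mathbb R_+\times X\rightrightarrows X^*$.

- $T$ is *monotone* if $\pi(z-w)\ge0$ for all $z,w\in G(T)$. It is *maximal monotone* if, in addition, $G(T)$ is not properly contained in the graph of a monotone operator. In that case $G(T)\neq\emptyset$.
- $\pi_T$ is the function equal to $\pi$ on $G(T)$ and to $+\infty$ elsewhere.
- For $\varepsilon\ge0$ we write $E_\varepsilon:=\{(x,v)\mid v\in E(\varepsilon,x)\}$.
- $E$ is *closed* if its graph $\{(\varepsilon,z)\mid \varepsilon\ge0,\ z\in E_\varepsilon\}$ is closed. The multifunction whose graph is the closure of this set is $\overline E$.
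- A set $C\subseteq Z\times\mathbb R$ is *upward* if $(z,t)\in C$ and $s\ge0$ imply $(z,t+s)\in C$.

A function $h:Z\to\overline{\mathbb R}$ is convex, respectively l.s.c., exactly when its epigraph $\operatorname{Epi}h$ is convex, respectively closed.

**Definition 2.1** ([13]) *$\mathbb E(T)$ consists of the multifunctions $E$ with the following properties.*

**(r1)** *$G(T)\subseteq E_\varepsilon$ for all $\varepsilon\ge0$.*

**(r2)** *$E_\varepsilon\subseteq E_{\varepsilon'}$ whenever $0\le\varepsilon\le\varepsilon'$.*

**(r3)** *(Transportation formula.) Given finitely many $z_i\in E_{\varepsilon_i}$ and weights $\alpha_i\ge0$ with sum $1$, put*

$$z=\sum_i\alpha_iz_i,\qquad \varepsilon=\sum_i\alpha_i\bigl(\varepsilon_i+\pi(z_i-z)\bigr). \tag{2}$$

*Then $\varepsilon\ge0$ and $z\in E_\varepsilon$.*

*The closed members of $\mathbb E(T)$ form $\mathbb E_c(T)$.*

**Definition 2.2** ([5, 7]) *$\mathcal H(T)$ consists of the l.s.c. convex functions $h:Z\to\overline{\mathbb R}$ with $h\ge\pi$ on $Z$ and $h=\pi$ on $G(T)$, that is, with $\pi\le h\le\pi_T$.*

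The two maps of [5] are given by

$$\Lambda_E(z):=\pi(z)+\inf\{\varepsilon\ge0\mid z\in E_\varepsilon\},\qquad L^h(\varepsilon,x):=\{v\mid h(x,v)\le\langle x,v\rangle+\varepsilon\},$$

where $\inf\emptyset=+\infty$.

## 3 Enlargements as convex sets

**Theorem 3.1** *For every $T:X\rightrightarrows X^*$, and in particular for every maximal monotone $T$, the map $E\mapsto\Lambda_E$ is a bijection from $\mathbb E_c(T)$ onto $\mathcal H(T)$. Its inverse is $h\mapsto L^h$.*

**Proof.** The map $(\varepsilon,z)\mapsto(z,\pi(z)+\varepsilon)$ is a homeomorphism from $\mathbb R_+\times Z$ onto the closed set $\operatorname{Epi}\pi$. Hence

$$E\mapsto C_E:=\{(z,\pi(z)+\varepsilon)\mid\varepsilon\ge0,\ z\in E_\varepsilon\}$$

is a bijection from all multifunctions $\mathbb R_+\times X\rightrightarrows X^*$ onto all subsets of $\operatorname{Epi}\pi$. Under it,

$$\begin{array}{lcl}
E\text{ is closed}&\iff&C_E\text{ is closed},\\
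\text{(r1)}&\iff&C_E\supseteq\operatorname{Epi}\pi_T,\\
\text{(r2)}&\iff&C_E\text{ is upward},\\
\text{(r3)}&\iff&C_E\text{ is convex}.
\end{array} \tag{3}$$

The first three lines are immediate. For the fourth, (1) gives $\sum_i\alpha_i\pi(z_i-z)=\sum_i\alpha_i\pi(z_i)-\pi(z)$, so (2) is the same as

$$(z,\pi(z)+\varepsilon)=\sum_i\alpha_i\,(z_i,\pi(z_i)+\varepsilon_i).$$

The right side is an arbitrary convex combination of points of $C_E$, and (r3) says that the left side lies in $C_E$.

A closed upward set is the epigraph of a unique function, because each vertical section is empty, a half-line $[t,+\infty)$, or $\mathbb R$. So, by (3), the sets $C_E$ with $E\in\mathbb E_c(T)$ are exactly the epigraphs of the functions $h\in\mathcal H(T)$. Finally, $C_E=\operatorname{Epi}h$ says that

$$z\in E_\varepsilon\iff h(z)\le\pi(z)+\varepsilon\qquad(z\in Z,\ \varepsilon\ge0).$$

This is $E=L^h$. Since $h\ge\pi$, taking the infimum over $\varepsilon$ gives $h=\Lambda_E$. $\square$

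This completes the proof of the main theorem of [5]. The bijection reverses order, since larger graphs correspond to larger epigraphs.

**Remark 3.2** If $G(T)\ne\emptyset$, axiom (r2) can be omitted from the definition of $\mathbb E_c(T)$. Indeed, let $E$ be closed and satisfy (r1) and (r3). Take $w\in G(T)$, $(z,t)\in C_E$ and $s\ge0$. By (3), $C_E$ contains

$$\left(1-\tfrac1n\right)(z,t)+\tfrac1n\bigl(w,\pi(w)+ns\bigr)$$

for every $n\ge1$, and hence contains the limit $(z,t+s)$.

## 4 The structure of $\mathcal H(T)$

In this section and the next, $T$ is maximal monotone. We use the following inequality (compare [7, 12]).

**Lemma 4.1** *If $h\in\mathcal H(T)$, $z\in Z$ and $w\in G(T)$, then*

$$[z,w]\le h(z)+\pi(w). \tag{4}$$

**Proof.** For $0<t<1$,

$$\pi\bigl((1-t)w+tz\bigr)\le h\bigl((1-t)w+tz\bigr)\le(1-t)\pi(w)+t\,h(z).$$

The left side equals $(1-t)^2\pi(w)+t(1-t)[z,w]+t^2\pi(z)$. Subtract $(1-t)^2\pi(w)$, divide by $t$, and let $t\to0$. $\square$

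Fitzpatrick's function is

$$\varphi_T(z):=\sup_{w\in G(T)}\bigl([z,w]-\pi(w)\bigr)=\pi(z)-\inf_{w\in G(T)}\pi(z-w). \tag{5}$$

The set $K:=\operatorname{conv}\operatorname{Epi}\pi_T$ is upward, and so is its closure. Define $\sigma_T$ by $\operatorname{Epi}\sigma_T=\overline K$. It is the greatest l.s.c. convex minorant of $\pi_T$. The two distinguished enlargements of [5] are given by

$$(B^T)_\varepsilon:=\{z\mid\pi(z-w)\ge-\varepsilon\ \text{ for all }w\in G(T)\},\qquad (S^T)_\varepsilon:=\bigcap_{E\in\mathbb E(T)}E_\varepsilon .$$

The next statement contains Corollaries 3.7, 4.1 and 4.2 of [5].

**Corollary 4.2** *Let $T$ be maximal monotone.*

1. *$\mathcal H(T)$ is the set of l.s.c. convex functions $h$ with $\varphi_T\le h\le\sigma_T$, and it contains both bounds.*
2. *For each $h\in\mathcal H(T)$, $h(z)=\pi(z)$ if and only if $z\in G(T)$.*
3. *$\varphi_T=\Lambda_{B^T}$ and $\sigma_T=\Lambda_{\overline{S^T}}$.*

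**Proof.** The infimum in (5) is zero on $G(T)$ by monotonicity, and negative off $G(T)$ by maximality. Also $\varphi_T$ is a supremum of continuous affine functions. Thus $\varphi_T\in\mathcal H(T)$, and $\varphi_T>\pi$ off $G(T)$. Every $h\in\mathcal H(T)$, including $\varphi_T$, satisfies

$$\pi\le\varphi_T\le h\le\sigma_T\le\pi_T,$$

by (4) and the definition of $\sigma_T$. Items 1 and 2 follow.

By (5), $B^T=L^{\varphi_T}$, so $\Lambda_{B^T}=\varphi_T$. Next, $K\subseteq\operatorname{Epi}\varphi_T\subseteq\operatorname{Epi}\pi$. By (3), $K$ is therefore the smallest of the sets $C_E$ with $E\in\mathbb E(T)$, that is, $K=C_{S^T}$. Taking closures gives $C_{\overline{S^T}}=\operatorname{Epi}\sigma_T$, which proves item 3. $\square$

The conjugation operator of [5] is

$$\mathcal Jh(w):=\sup_{z\in Z}\bigl([z,w]-h(z)\bigr).$$

**Theorem 4.3** ([5, Theorem 5.3]) *If $T$ is maximal monotone and $h\in\mathcal H(T)$, then $\mathcal Jh\in\mathcal H(T)$.*

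**Proof.** As a supremum of continuous affine functions, $\mathcal Jh$ is l.s.c. and convex. Restricting the supremum to $z\in G(T)$ gives $\mathcal Jh\ge\varphi_T\ge\pi$. By (4), $\mathcal Jh\le\pi$ on $G(T)$. $\square$

## 5 Separable elements of $\mathcal H(T)$

We use two standard results.

- *Ekeland's principle* [6]. If $F:X\to\mathbb R\cup\{+\infty\}$ is proper, l.s.c. and bounded below, and $\eta>0$, then there is $y\in\operatorname{dom}F$ that minimizes $F+\eta\|\cdot-y\|$.
- *The sum rule* [10]. If $f$ is proper, l.s.c. and convex, and $k:X\to\mathbb R$ is continuous and convex, then $\partial(f+k)=\partial f+\partial k$.

The proof below approximates $f^*$ along the range of $\partial f$. That this is possible goes back to Brøndsted and Rockafellar [2]; we derive the form we need directly. Adding a convex perturbation before applying a variational principle is a familiar device, used for example in [8, 9].

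**Theorem 5.1** ([5, Theorem 6.1]) *Let $T$ be maximal monotone on the Banach space $X$. Suppose that $h\in\mathcal H(T)$ has the form $h(x,v)=f(x)+g(v)$, where $f$ and $g$ take values in $\mathbb R\cup\{+\infty\}$. Then $T=\partial f$ and $g=f^*$. Consequently $L^h(\varepsilon,x)=\partial_\varepsilon f(x)$.*

**Proof.** Up to finite constants, $f$ and $g$ are the sections of $h$ through a point of $G(T)$. So they are proper, l.s.c. and convex. From $h\ge\pi$ we get $g\ge f^*$. If $u\in T(y)$, then

$$f(y)+f^*(u)\le f(y)+g(u)=\langle y,u\rangle,$$

so $u\in\partial f(y)$. Since $\partial f$ is monotone and $T$ is maximal, $T=\partial f$.

It remains to show that $g(v)\le f^*(v)$ when $f^*(v)<+\infty$. Fix $\eta>0$. The function

$$F:=f-\langle\cdot,v\rangle+\eta\|\cdot\|$$

is bounded below by $-f^*(v)$. Let $y$ be given by Ekeland's principle for $F$ and $\eta$. The sum rule yields $a\in\partial\|\cdot\|(y)$ and $b\in\partial\|\cdot\|(0)$ such that

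$$u:=v-\eta(a+b)\in\partial f(y)=T(y).$$

Here $\|a\|\le1$, $\|b\|\le1$ and $\langle y,a\rangle=\|y\|$, so $\langle y,a+b\rangle\ge0$. Hence $\|u-v\|\le2\eta$ and

$$g(u)=\langle y,u\rangle-f(y)\le\langle y,v\rangle-f(y)\le f^*(v).$$

Letting $\eta\to0$ and using the lower semicontinuity of $g$, we obtain $g(v)\le f^*(v)$. $\square$

**Remark 5.2** Sections 3 and 4 do not use completeness of $X$, but Theorem 5.1 fails without it. Let $X$ be the space of polynomials on $[0,1]$ vanishing at $0$, with the supremum norm. Its dual is the space of finite signed Borel measures on $(0,1]$. Let $f$ be the indicator function of the closed unit ball $B$.

The operator $\partial f$ is maximal monotone. To see this, let $(p,\mu)$ be monotonically related to its graph. If $\|p\|>1$, choose $t$ with $|p(t)|=\|p\|$. Large multiples of the point mass at $t$, with the sign of $p(t)$, belong to $\partial f(p/\|p\|)$ and violate the relation. So $p\in B$, and testing against $(q,0)$ for $q\in B$ gives $\mu\in\partial f(p)$.

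Every $\mu\in\partial f(p)$ is concentrated on the finite set $\{|p|=1\}$. Let $g$ equal the norm on the closed subspace of purely atomic measures, and $+\infty$ elsewhere. Then $f(x)+g(v)$ belongs to $\mathcal H(\partial f)$, yet $g$ differs from $f^*=\|\cdot\|$ at Lebesgue measure.

## References

[1] R. I. Boţ and E. R. Csetnek. Enlargements of positive sets. *Journal of Mathematical Analysis and Applications*, 356:328–337, 2009.

[2] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proceedings of the American Mathematical Society*, 16:605–611, 1965.

[3] R. S. Burachik. Enlargements: a bridge between maximal monotonicity and convexity. In *Proceedings of the International Congress of Mathematicians 2022*. EMS Press.

[4] R. S. Burachik, A. N. Iusem and B. F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Analysis*, 5:159–180, 1997.

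[5] R. S. Burachik and B. F. Svaiter. Maximal monotone operators, convex functions and a special family of enlargements. *Set-Valued Analysis*, 10:297–316, 2002.

[6] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

[7] S. Fitzpatrick. Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, Australian National University*, 20:59–65, 1988.

[8] M. Lassonde. Brøndsted–Rockafellar property of subdifferentials of prox-bounded functions. arXiv:1306.5466, 2013.

[9] M. Marques Alves and B. F. Svaiter. A new proof for maximal monotonicity of subdifferential operators. *Journal of Convex Analysis*, 15:345–348, 2008.

[10] R. R. Phelps. *Convex Functions, Monotone Operators and Differentiability*, second edition. Springer, 1993.

[11] R. T. Rockafellar. On the maximal monotonicity of subdifferential mappings. *Pacific Journal of Mathematics*, 33:209–216, 1970.

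[12] S. Simons. Banach SSD spaces and classes of monotone sets. arXiv:0908.0383, 2009.

[13] B. F. Svaiter. A family of enlargements of maximal monotone operators. *Set-Valued Analysis*, 8:311–328, 2000.
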